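# Does jitter matter? Cross-validation along the paths of Lasso, L2Boosting and Dantzig

Claude

*Autonomous unpublished manuscript*

The Dantzig selector of Candès and Tao [5] is usually regarded as a close relative of Lasso, and under sparsity the two satisfy nearly the same error bounds (Bickel, Ritov and Tsybakov [3]). Their regularization paths look quite different. Meinshausen, Rocha and Yu [14] found that the Dantzig path is more jittery than those of Lasso and L2Boosting, and that correlation among the predictors roughens all three. Their simulations showed no consistent link between jitter and performance. They recommended using entire paths, and their *data-driven Dantzig selector* estimates the noise variance by the least fivefold cross-validated error on the Dantzig path. We ask whether a path can jitter so much that this minimum fits the validation data.

For a design $X$ with $p$ columns, a response $y$ and a level $\lambda$, Lasso and Dantzig solve, respectively,

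$$
(1)\qquad \min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,
$$

$$
(2)\qquad \min_\beta\ \|\beta\|_1\quad\text{subject to}\quad\|X^T(y-X\beta)\|_\infty\le\lambda .
$$

Unmarked norms are Euclidean. We write $\mu_\lambda=X\beta_\lambda$ for the fit and $r_\lambda=y-\mu_\lambda$ for the residual. A dot denotes differentiation in $\log\lambda$.

By L2Boosting we mean its small-step limit, the forward stagewise path of Efron et al. [10], indexed by $\lambda=\|X^Tr_\lambda\|_\infty$. This path is continuous and piecewise linear, with

$$
(3)\qquad \dot r=\lambda u/\|u\|^2 .
$$

Here $u$ is the shortest convex combination of the signed columns whose inner product with $r$ equals $\lambda$. All three fits vanish for $\lambda\ge\|X^Ty\|_\infty$, and we extend them to $\lambda=0$ by continuity. When solutions are not unique, any continuous selection may be used.

We prove two results.

* **Correlation can roughen Lasso only so far** (Theorem 1). For Gaussian predictors, an exact identity bounds the expected out-of-sample length of the Lasso path by $1/2$ per unit of $\log\lambda$. This holds for every sample size, dimension, covariance and signal. Dantzig obeys no such bound.
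* **The jitter of Dantzig can defeat cross-validation** (Theorem 2). With $p=O(n)$, the variance estimate of [14] can be an arbitrarily small fraction of $\sigma^2$. With $p$ polynomial in $n$, cross-validated Dantzig can be inconsistent under pure noise. In the same setting, neither failure is possible for Lasso or L2Boosting.

## 1. Lasso and L2Boosting: limits on jitter

We begin with three elementary facts. The argument for L2Boosting in part (b) is the one Bruck [4] used for gradient flows of even convex functions.

**Lemma 1.** *For Lasso and for L2Boosting, with $y\ne0$ and $0<\nu<\lambda$:*

(a) *the curve $r/\|r\|$ has length at most $\frac12\log(\lambda/\nu)$ on $[\nu,\lambda]$;*

(b) $\|r_\lambda-r_\nu\|^2\le2(\|r_\lambda\|^2-\|r_\nu\|^2)$;

(c) *if $\|X^T(y-\mu)\|_\infty\le\nu$, then $\|\mu_\nu\|\le2\|\mu\|$, and for Lasso $\|\mu_\nu\|\le\|\mu\|$.*

**Proof.** On a linear piece of the Lasso path, $\dot r$ is the orthogonal projection of $r$ onto the span of the active columns. In (3), it is the projection of $r$ onto $u$. So $\langle\dot r,r\rangle=\|\dot r\|^2$ for both methods. With $a=\|\dot r\|^2/\|r\|^2$, the speed of $r/\|r\|$ is $\sqrt{a(1-a)}\le1/2$. This gives (a).

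For Lasso, $\mu_\nu$ is the projection of $y$ onto $\{X\beta:\|\beta\|_1\le\|\beta_\nu\|_1\}$, a set containing $\mu_\lambda$. This gives (b). Also, $r_\nu$ is the projection of $y$ onto $\{z:\|X^Tz\|_\infty\le\nu\}$, which gives (c).

For L2Boosting, suppose $\|X^Tz\|_\infty\le\nu$. By (3), $\langle\dot r,r-z\rangle\ge0$ at all levels above $\nu$, so $\|r_\nu-z\|\le\|r_\lambda-z\|$. Taking $z=-r_\nu$ and using the parallelogram law gives (b). Taking $z=y-\mu$ and $\lambda$ large gives (c). $\square$

*Lasso out of sample: Gaussian predictors with any covariance.* Lemma 1 concerns fitted values. When $p>n$, it leaves the coefficients free to move in directions that the training sample barely sees, and the Lasso path can have exponentially many pieces (Mairal and Yu [13]). For Gaussian predictors in the proportional regime, control uniform in $\lambda$ was obtained by Miolane and Montanari [15] for identity covariance, and by Celentano, Montanari and Wei [6] for well-conditioned covariances. A bound on the length of the path turns out to need none of these restrictions.

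Let the observations be i.i.d., with $X_i\sim N(0,\Sigma)$ and $Y_i=X_i\beta^*+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. Assume that $\Sigma$ is nonsingular and $\sigma>0$. The columns are not standardized by their sample norms.

Measure the distance between two coefficient vectors by the angle between their prediction errors on a new observation:

$$
d(\beta,\beta')=\arccos\operatorname{corr}(Y_0-X_0\beta,\ Y_0-X_0\beta').
$$

Near $\beta^*$, this is approximately $\|\Sigma^{1/2}(\beta-\beta')\|/\sigma$. Let $L_n[\nu,\lambda]$ be the $d$-length on $[\nu,\lambda]$ of the coefficient path computed from $n$ observations. Let $\ell_n[\nu,\lambda]$ be the length of the corresponding training curve $r/\|r\|$.

**Theorem 1.** *For Lasso, for all $n,p,\Sigma,\beta^*,\sigma$ and $0<\nu<\lambda$,*

$$
E\,L_n[\nu,\lambda]=E\,\ell_{n+1}[\nu,\lambda]\le\tfrac12\log(\lambda/\nu).
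$$

*The constant $1/2$ cannot be improved.*

The identity trades one observation for an expectation, as does Efron's identity [9] for random convex hulls. Approximate relations between in-sample and out-of-sample inner products of residuals appear in Bellec et al. [2].

**Proof.** Let $Q$ be the objective (1) for the first $n$ observations, and put $e(\beta)=Y_{n+1}-X_{n+1}\beta$. Let $\beta_\lambda$ minimize $Q$, let $\beta_\lambda^+$ minimize $Q+e^2/2$, and put $\rho=e(\beta_\lambda^+)$. Convexity and the optimality of $\beta_\lambda^+$ give

$$
Q(\beta_\lambda)-Q(\beta_\lambda^+)+\rho\,(e(\beta_\lambda)-\rho)\ge0 .
$$

Since $Q(\beta_\lambda)\le Q(\beta_\lambda^+)$, we obtain $\rho\,e(\beta_\lambda)\ge\rho^2$. Thus $e(\beta_\lambda)$ has the sign of the last coordinate of the residual $r_\lambda^+\in\mathbb R^{n+1}$, provided that coordinate is nonzero.

Multiplying the design and response by an orthogonal matrix preserves their joint law and the Lasso coefficients. It rotates all residuals together. Hence the joint law of $(r_\lambda^+,r_\nu^+)$ is rotation invariant. Both vectors are nonzero, so their last coordinates are almost surely nonzero. A uniformly random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. The two last coordinates therefore have opposite signs with probability $E\angle(r_\lambda^+,r_\nu^+)/\pi$.

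Given the first $n$ observations, $(e(\beta_\lambda),e(\beta_\nu))$ is a centered Gaussian pair. Its signs differ with probability $d(\beta_\lambda,\beta_\nu)/\pi$. The two events coincide almost surely, so

$$
E\,d(\beta_\lambda,\beta_\nu)=E\angle(r_\lambda^+,r_\nu^+).
$$

The paths are almost surely unique and continuous (Tibshirani [17]). Summing over nested partitions with mesh tending to zero, monotone convergence gives the identity for lengths. Lemma 1(a) gives the bound.

For sharpness, take $p=\Sigma=\sigma=1$, $\beta^*=2$ and $\lambda=n\tau$ with $\tau<2$. As $n\to\infty$, we have $\beta^*-\beta_\lambda\to\tau$. The limiting speed is $d\arctan\tau/d\log\tau$, which equals $1/2$ at $\tau=1$. $\square$

*Cross-validation: five replicates of a fixed design.* We now choose a setting favorable to cross-validation, in which every fold has the same design. Let $X$ be $m\times p$ with unit columns, let $n=5m$ with $m\ge2$, and observe

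$$
(4)\qquad Y^k=X\beta^*+\varepsilon^k,\qquad k=1,\dots,5,
$$

where the $\varepsilon^k\sim N(0,\sigma^2I_m)$ are independent. Fitting to several replicates is the same as fitting to their mean, with $\lambda$ measured per replicate. Let $\mu_\lambda^k$ be the fit to $y^k=\frac14\sum_{k'\ne k}Y^{k'}$, and put

$$
\mathrm{CV}(\lambda)=\frac1n\sum_k\|Y^k-\mu_\lambda^k\|^2,\qquad
\hat\sigma^2_{\rm CV}=\min_{\lambda\ge0}\mathrm{CV}(\lambda).
$$

Let $\hat\lambda$ be any minimizer, and let $\hat\mu_{\rm CV}$ be the fit at level $\hat\lambda$ to the mean $\bar y$ of all five replicates.

Cross-validated Lasso has been studied by Lecué and Mitchell [12], Chatterjee and Jafarov [7] and Chetverikov, Liao and Chernozhukov [8], among others. We need only the following simple benchmark.

**Proposition 1.** *For Lasso and for L2Boosting, for every $X$ and $\beta^*$, with probability at least $1-C/n$,*

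$$
\hat\sigma^2_{\rm CV}\ge\frac1n\sum_k\|\varepsilon^k\|^2-C\sigma^2\frac{\log n}n .
$$

*If $\beta^*=0$, then also $\|\hat\mu_{\rm CV}\|^2/m\le C\sigma^2(\log n)/n$. The constant $C$ is universal.*

**Proof.** Outside an event of exponentially small probability, all $\|\varepsilon^k\|\le2\sigma\sqrt m$. Fix $k$ and write $\Delta=\mu_\lambda^k-X\beta^*$. If the training residual has norm above $6\sigma\sqrt m$, then $\|\Delta\|\ge2\|\varepsilon^k\|$, so $\|\varepsilon^k-\Delta\|\ge\|\varepsilon^k\|$.

By Lemma 1(b), the rest of the path splits into at most $72m^2+1$ pieces of diameter at most $\sigma/\sqrt m$. Choose a point $\Delta_i$ in each. These points are independent of $\varepsilon^k$. With probability at least $1-C/n$, all of them satisfy $\langle\varepsilon^k,\Delta_i\rangle\le\sigma\sqrt{6\log m}\,\|\Delta_i\|$. Throughout these pieces we then have

$$
(5)\qquad \|\varepsilon^k-\Delta\|^2\ge\|\varepsilon^k\|^2+\tfrac12\|\Delta\|^2-C\sigma^2\log m .
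$$

This proves the first claim.

If $\beta^*=0$, every training residual has norm at most $2\sigma\sqrt m$, so (5) holds on the whole path. Comparing $\hat\lambda$ with a level at which all fits vanish gives $\sum_k\|\mu^k_{\hat\lambda}\|^2\le C\sigma^2\log m$. The average $\bar\mu$ of these five fits satisfies $\|X^T(\bar y-\bar\mu)\|_\infty\le\hat\lambda$. Lemma 1(c) finishes the proof. $\square$

## 2. Dantzig: a path that fits the validation data

Both conclusions of Proposition 1 fail for Dantzig.

**Theorem 2.** *For every $\delta\in(0,1)$, there are $c,C>0$ such that the following hold for Dantzig in model (4), for arbitrarily large $n$.*

(a) *There are a design with $p\le Cn$ unit columns and a vector $\beta^*$ such that, with probability at least $1-\delta$,*

$$
\hat\sigma^2_{\rm CV}\le\delta\sigma^2 .
$$

(b) *There is a design with $p\le n^C$ unit columns such that, for $\beta^*=0$ and with probability at least $1-\delta$,*

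$$
\hat\sigma^2_{\rm CV}\le(1-c)\sigma^2\qquad\text{and}\qquad\|\hat\mu_{\rm CV}\|^2/m\ge c\sigma^2 .
$$

The construction rests on a feature observed by Efron, Hastie and Tibshirani [11]: Dantzig can put weight on a column whose own constraint is slack. We supply many variants of such columns, and let small differences in cost make them evaluate a function of $\lambda$. This function passes close to almost any prescribed noise pattern, in all five folds at once.

*A table and its iterates.* The function is built by composing zigzags. This device is familiar from bit extraction and depth separation for neural networks (Bartlett, Maiorov and Meir [1] and Telgarsky [16]). The extra difficulty here is that the folds share $\lambda$ but enter the function at different points and speeds.

**Lemma 2.** *Let $R$ and $1/\rho$ be positive integers, and let $\mathcal Z\subset\mathbb R^b$ have $q$ elements. There are continuous piecewise linear maps*

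$$
F:[-R,R]\to[-R,R],\qquad Z:[-R,R]\to\operatorname{conv}\mathcal Z,
$$

*with at most $C_{R,\rho}\,q^{2R}$ knots and the following property. Let $s_1,\dots,s_5:[0,1/6]\to[-R,R]$ be $C^1$ curves with $\rho\le|s_k'|\le1$, lying in five different intervals between consecutive integers. For every $J$ and all $z_j^k\in\mathcal Z$, there is a $t$ such that*

$$
Z(F^{j-1}(s_k(t)))=z_j^k\qquad\text{for all }j\le J,\ k\le5 .
$$

**Proof.** Call the unit intervals $I_1,\dots,I_{2R}$, and put $h_i=\frac16(\rho/4q)^i$ for $i\ge0$. Cut $I_i$ into cells of length $h_i$. Their number is even. On the odd cells, let $Z$ be constant, with values running cyclically through $\mathcal Z$. On the even cells, interpolate linearly, keeping $Z$ constant on the last cell of $I_{2R}$.

Put $Q=1+1/h_{2R}$, an odd integer. On each $I_i$, let $F$ be the zigzag that fixes both endpoints and has $Q$ pieces of slope $\pm Q$, each mapping onto $I_i$. The bound on the number of knots follows.

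Order the curves so that $s_k$ lies in $I_{i_k}$ with $i_1<\dots<i_5$. On a time interval of length at least $h_{i_k-1}$, the curve $s_k$ covers a distance of at least $4qh_{i_k}$. It therefore crosses a whole cell on which $Z=z_1^k$, and the crossing takes time at least $h_{i_k}$. Restricting successively for $k=1,\dots,5$ gives a time interval of length $1/Q$ on which all five values are correct.

In the interior of this interval, each curve meets at most one knot of $F$. So there is a subinterval $[t_0,t_0+1/(6Q)]$ on which every curve stays in one linear piece. The curves $t\mapsto F(s_k(t_0+t/Q))$, for $0\le t\le1/6$, again satisfy the hypotheses. Induction on $J$ completes the proof. $\square$

Extend $F$ and $Z$ by constants to $[-R-1,R+1]$. Let the $\theta_l$ be all their knots, including the endpoints.

*The design.* We first allow columns of any length. There are four kinds of rows:

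* $G$ groups, each with $N$ *driving* rows and $N'$ *offset* rows;
* a *clock* row, numbered $0$;
* *control* rows, numbered $1,\dots,2J$;
* $J$ *target* blocks, each with $b$ rows.

Write $e_i$ for the coordinate vector of row $i$. Fix $H\ge6$ and positive numbers $\lambda_0,A,S,T$. For an array $x=(x_{jl})$, put

$$
\alpha_j(x)=\sum_lx_{jl},\qquad\gamma_j(x)=\sum_l\theta_lx_{jl},\qquad\phi_j(x)=\sum_lF(\theta_l)x_{jl}.
$$

Define vectors $U_{jl}$, supported on the control and target rows, by the following requirements. The $j$th target block of $\sum x_{jl}U_{jl}$ is $\sum_lx_{jl}Z(\theta_l)$. Its control rows $1$, $2$, $2j+1$ and $2j+2$, for $1\le j<J$, are

$$
(6)\qquad H\lambda_0\alpha_1(x),\quad\gamma_1(x)/A,\quad S(\alpha_{j+1}(x)-\alpha_j(x)),\quad S(\gamma_{j+1}(x)-\phi_j(x)).
$$

Put $w_1=e_0+e_1/H^2$, and $w_h=e_h$ for $2\le h\le2J$. The columns are:

(i) $He_0$;

(ii) $3e_i$ and $(3e_i+U_{jl}/T)/(1+\kappa+\kappa^{j+1}\theta_l^2)$, for all driving rows $i$ and all $j,l$;

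(iii) $e_i+(NN')^{-1/2}\sum_o\pm e_o\pm w_h$, for all driving rows $i$, all $h$ and all signs, where $o$ runs over the offset rows in the group of $i$.

We now describe the intended fit $\mu^\circ$ for given $y$ and $\lambda$. For each group $g$, put

$$
\omega_g(y)=(NN')^{-1/2}\sum_{o\in g}|y_o|,\qquad\tau_g=\lambda-\omega_g(y).
$$

Let $\Gamma_\pm=\frac13\sum_i(\pm y_i-\tau_{g(i)})_+$, summed over all driving rows. Let $s=\operatorname{sign}y_0$, and define

$$
(7)\qquad
\begin{aligned}
\alpha_1&=\frac{y_1+sH\lambda}{H\lambda_0},&\gamma_1&=Ay_2,\\
\alpha_{j+1}&=\alpha_j+\frac{y_{2j+1}}S,&\gamma_{j+1}&=\alpha_jF(\gamma_j/\alpha_j)+\frac{y_{2j+2}}S .
\end{aligned}
$$

The entries of $\mu^\circ$ are as follows.

| Rows | Entry of $\mu^\circ$ |
|---|---|
| driving row $i$ | $\operatorname{sign}(y_i)(\lvert y_i\rvert-\tau_{g(i)})_+$ |
| offset rows | $0$ |
| row $0$ | $y_0-s\lambda/H$ |
| row $1$ | $y_1+sH\lambda$ |
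| control row $h\ge2$ | $y_h$ |
| target block $j$ | $\alpha_jZ(\gamma_j/\alpha_j)$ |

**Lemma 3.** *There is a $\kappa>0$, independent of $y$ and $\lambda$, with the following property. Suppose that $|y_0|>\lambda/H$, that all $\alpha_j\ne0$ and $|\gamma_j/\alpha_j|\le R+1$, and that*

$$
(8)\qquad 0<\tau_g\le\lambda/6,\qquad T\sum_j|\alpha_j|\le\min(\Gamma_+,\Gamma_-),\qquad|\langle U_{jl},y-\mu^\circ\rangle|\le T\lambda/2
$$

*for all $g,j,l$. Then every solution of (2) has fit $\mu^\circ$.*

**Proof.** Drop the constraints that come from columns (ii). The remaining constraints on the residual are

$$
(9)\qquad |r_0|\le\lambda/H,\qquad|r_i|+\omega_{g(i)}(r)+\max_h|\langle w_h,r\rangle|\le\lambda
$$

for all driving rows $i$. Rescale the coefficients so that $\beta_{ijl}$ multiplies $3e_i+U_{jl}/T$. The constraints no longer involve $\kappa$, and the objective becomes

$$
(10)\qquad \|\beta\|_1+\kappa\sum_{i,j,l}|\beta_{ijl}|+\sum_j\kappa^{j+1}\sum_{i,l}\theta_l^2|\beta_{ijl}| .
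$$

Splitting $\beta$ into positive and negative parts gives a linear program. For small $\kappa$, minimizing (10) is the same as minimizing its terms lexicographically, whatever the right-hand side. Indeed, optimality in either sense is decided on the generators of the cone of feasible directions, and only finitely many such cones occur.

We bound the terms in order. Let $I$ be the set of driving rows with $|y_i|>\tau_{g(i)}$. It is nonempty by (8). Put

$$
v=\frac sHe_0+\frac13\sum_{i\in I}\Big(\operatorname{sign}(y_i)e_i+(NN')^{-1/2}\sum_{o\in g(i)}\operatorname{sign}(y_o)e_o\Big).
$$

The absolute inner product of $v$ with column (i) is $1$. With a rescaled column (ii), it is $1$ if $i\in I$ and $0$ otherwise. With a column (iii), it is at most $1/3+1/3+1/H<1$.

By (9), every feasible fit $\mu$ satisfies

$$
\langle v,y-\mu\rangle\le\lambda/H^2+|I|\lambda/3=\langle v,y-\mu^\circ\rangle .
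$$

Hence

$$
\|\beta\|_1\ge\langle v,\mu\rangle\ge\langle v,\mu^\circ\rangle=\Gamma_++\Gamma_-+|\mu_0^\circ|/H .
$$

Suppose equality holds. Then no column (iii) is used, and no column (ii) with $i\notin I$. The inequalities taken from (9) are tight, so $r_0=s\lambda/H$, all $\langle w_h,r\rangle=0$, and $r_i=\operatorname{sign}(y_i)\tau_{g(i)}$ on $I$. Thus $\mu=\mu^\circ$ outside the target blocks.

Put $x_{jl}=\sum_i\beta_{ijl}/T$. By (6), $\alpha_j(x)=\alpha_j$ for all $j$, and $\gamma_1(x)=\gamma_1$. The coefficient of $\kappa$ in (10) is at least $T\sum_j|\alpha_j|$. Equality requires every nonzero $\beta_{ijl}$ to have the sign of $\alpha_j$.

In that case, $(x_{1l}/\alpha_1)_l$ is a probability distribution on the knots with mean $\gamma_1/\alpha_1$. By strict convexity, its second moment is smallest exactly when it is supported on the knots adjacent to that mean. This gives the first target block of $\mu^\circ$. It also gives $\phi_1(x)=\alpha_1F(\gamma_1/\alpha_1)$, and hence $\gamma_2(x)=\gamma_2$. Repeating the argument determines all of $x$ and gives $\mu=\mu^\circ$.

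These successive lower bounds are attained together. Distribute each amount $Tx_{jl}$ among the driving rows on which $\mu_i^\circ$ has the sign of $\alpha_j$, using at most $|\mu_i^\circ|/3$ in total on row $i$. The second condition in (8) allows this. Complete the fit with the columns $3e_i$ and $He_0$.

Every solution of the relaxed problem therefore has fit $\mu^\circ$. The first and third conditions in (8) show that this fit satisfies the dropped constraints. The relaxed and full problems thus have the same solutions. $\square$

*Unit columns.* Choose $\zeta>0$ such that $\zeta\|x\|\le1/2$ for every column $x$. Add one row, and replace each $x$ by the two unit vectors $(\zeta x,\pm\xi_x)$, where $\xi_x=(1-\zeta^2\|x\|^2)^{1/2}\ge1/2$.

**Lemma 4.** *Let $y_+$ be the response in the new row. Suppose the optimal value of the original problem at level $\lambda$ is at least $2\zeta|y_+|$. Then every Dantzig fit for the new design at level $\zeta\lambda$ consists of an original Dantzig fit and a last entry within $2\zeta\lambda$ of $y_+$.*

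**Proof.** The new constraints are $\zeta|\langle x,r\rangle|+\xi_x|r_+|\le\zeta\lambda$. They bound the last residual as claimed. Adding the coefficients of each pair and multiplying by $\zeta$ gives an original feasible point. Its $\ell_1$-norm is at most $\zeta$ times that of the new point.

Conversely, take an original solution $\beta$ and split each $\beta_x/\zeta$ between its two copies without cancellation. The last fitted entry can take any value of magnitude at most $\|\beta\|_1/(2\zeta)$, including $y_+$. The optimal values therefore differ by exactly the factor $\zeta$, and every new solution maps to an original solution. $\square$

Below, we always quote levels before multiplication by $\zeta$.

**Proof of Theorem 2.** By scaling, take $\sigma=1$. The noise in each $y^k$ then has variance $1/4$ per row. We let $J\to\infty$. In both parts, the mean response is zero outside the driving and offset rows. The value $\lambda_0\ge12$ will be specified separately for each part and does not depend on $J$.

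*Step 1: steering the five fits.* Choose an integer $B$ such that the following event has probability at least $1-\delta/2$ and holds for all $k\ne k'$:

* $|y_0^k|$, $|y_1^k|$ and $|y_2^k|$ lie in $[1/B,B]$;
* $\big||y_2^k|-|y_2^{k'}|\big|\ge1/B$;
* in part (a), the training noise in the two driving rows and one offset row is at most $B$ in magnitude.

We work on this event and discard further events of probability tending to zero. Put

$$
\eta=\frac{\delta}{20B^2},\qquad A=2B,\qquad R=3B^2,\qquad H=\frac{B(\lambda_0+1)}\eta,\qquad\frac1\rho=\Big\lceil\frac{\lambda_0}\eta\Big\rceil .
$$

Consider $\lambda=\lambda_0+\eta t$ for $0\le t\le1$. In each fold, $|y_0^k|>\lambda/H$ and $|\alpha_1^k-\operatorname{sign}y_0^k|\le2\eta\le0.1$.

The curve $s_k(t)=Ay_2^k/\alpha_1^k$ satisfies $\big||s_k|-A|y_2^k|\big|\le3\eta AB\le0.3$. So the five curves lie in $[-R,R]$ and stay more than $1$ apart. Their speeds are

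$$
|s_k'|=\frac{A|y_2^k|\eta}{\lambda_0(\alpha_1^k)^2}\in[\rho,1].
$$

Each curve meets an integer at most once for $0<t<1$. Lemma 2 therefore applies on some subinterval of length $1/6$.

We may assume that $|y_h^k|\le J$ on all control rows. Since $F$ and $Z$ are Lipschitz, a sufficiently large deterministic $S=S(J)$ ensures the following in (7): all $|\alpha_j^k|$ lie in $[1/2,2]$, all $|\gamma_j^k/\alpha_j^k|\le R+1$, and target block $j$ lies within $1/J$ of $\alpha_1^kZ(F^{j-1}(s_k(t)))$.

We will take $\mathcal Z=-\mathcal Z$. Let $z_j^k$ be the point of $\mathcal Z$ nearest to the $j$th target block of the *validation* noise $\varepsilon^k$. Apply Lemma 2 to the points $\operatorname{sign}(y_0^k)z_j^k$. Subject to (8) and the hypothesis of Lemma 4, we obtain a single $\lambda\in[\lambda_0,\lambda_0+\eta]$ such that

$$
(11)\qquad \big\|(\text{target block }j\text{ of }\mu_\lambda^k)-|\alpha_1^k|z_j^k\big\|\le1/J\qquad\text{for all }j,k .
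$$

In both parts $\Gamma_+\to\infty$, so the hypothesis of Lemma 4 holds. The control rows $h\ge2$ are interpolated, and each has validation error of variance $5/4$. Together with rows $0$ and $1$ and the added row, they contribute at most $3J$ to the squared validation error of each fold.

*Step 2: part (a).* Take $G=1$, $N=2$, $N'=1$, $\lambda_0=24B$ and $T=J$. Give the driving rows means $7J^2$ and $-7J^2$, and give the offset row mean $22\sqrt2B$. This mean vector lies in the column span, so it equals $X\beta^*$ for some $\beta^*$.

Let $b=\lceil12/\delta\rceil$. Choose a finite symmetric subset of $\mathbb R$ that contains $0$ and has mean squared distance at most $\delta/8$ from a standard normal variable. Let $\mathcal Z$ be its $b$th Cartesian power. The number of knots does not depend on $J$, so $p=O(J)=O(n)$.

For large $J$, we have $B\le\tau_1\le4B\le\lambda/6$ and $\Gamma_\pm\ge2J^2$. Also,

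$$
\max_{j,l}|\langle U_{jl},y^k-\mu^\circ\rangle|\le H^2\lambda_0\lambda+O_P(\sqrt{\log J}).
$$

Thus (8) holds.

By (11) and the law of large numbers, the mean squared validation error on the target rows is at most $(\sqrt{\delta/8}+4\eta)^2+o_P(1)$. This is below $\delta/2$. The driving and offset rows contribute $O_P(1)$ in total. Since $m\ge bJ$,

$$
\mathrm{CV}(\lambda)\le\delta/2+3/b+o_P(1)<\delta .
$$

*Step 3: the variance estimate in part (b).* Now all means are zero. Take

$$
J=4G,\qquad N=b=\lceil4\log G\rceil,\qquad N'=DN,\qquad\mathcal Z=\{-1,1\}^b,
$$

$$
\lambda_0=1+\sqrt{D/(2\pi)},\qquad T=8N/\lambda_0,
$$

where the integer $D$ is fixed below. Both the number of knots and $2^{N'}$ are polynomial in $G$, so $p\le n^C$.

The function $\omega_g$ is $N^{-1/2}$-Lipschitz, and $E\omega_g(y^k)=\lambda_0-1$. By Gaussian concentration, it differs from its mean by more than $1/2$ with probability at most $2e^{-N/2}$. Similarly, a target block of $y^k$ has norm above $\sqrt N$ with probability at most $e^{-N/2}$. A union bound excludes all these events. Hence $\tau_g\in[1/2,2]$ in every group and fold.

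The law of large numbers then gives $\Gamma_\pm\ge c_0GN$ for a universal $c_0>0$. Fix $D$ so that $\lambda_0\ge\max(12,64/c_0)$. For large $G$,

$$
T\sum_j|\alpha_j^k|\le64GN/\lambda_0\le\Gamma_\pm,\qquad
|\langle U_{jl},y^k-\mu^\circ\rangle|\le H^2\lambda_0\lambda+3N\le T\lambda/2 .
$$

So (8) holds again.

Compare $\|\varepsilon^k-\mu_\lambda^k\|^2$ with $\|\varepsilon^k\|^2$.

* For $a\in[0.9,1.1]$, we have $a^2-2a\sqrt{2/\pi}<-0.54$. By (11), the $4GN$ target rows lower the error by at least $2GN$.
* On the driving rows, $|\mu_{\lambda,i}^k|\le|y_i^k|$. By Cauchy–Schwarz, they raise the error by at most $(5/4+o_P(1))GN$.
* The offset rows make no change, and the remaining rows add at most $3J=o(GN)$.

Since $m=(D+5+o(1))GN$, we obtain $\hat\sigma_{\rm CV}^2\le1-c_1$ with $c_1=1/(2D+10)$.

*Step 4: the final fit in part (b).* We first show that $\hat\lambda$ is bounded. Fix $\delta'\in(0,1/9)$ with $(1-\delta'-2\sqrt{\delta'})^2>1-c_1$.

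For a constant $\Lambda\ge2\lambda_0$, consider the vector that soft-thresholds $y^k$ at $\Lambda/6$ on the driving rows, vanishes on the offset and target rows, and equals $y^k$ elsewhere. It lies in the column span. By the bounds of Step 3, it is feasible at every level $\lambda\ge\Lambda$. If $\Lambda$ is large enough, its norm is at most $\delta'\sqrt m$. By Lemma 1(c), the same bound holds for the Lasso fit $\mu^L$ at these levels.

For any design, the Dantzig and Lasso solutions at a common level $\lambda$ satisfy

$$
\|\mu^D-\mu^L\|^2=(\beta^D-\beta^L)^TX^T(r^L-r^D)\le4\lambda\|\beta^L\|_1=4\langle\mu^L,r^L\rangle .
$$

Here $\|r^L\|\le\|y^k\|\le\sqrt m$, so $\|\mu^D\|\le(\delta'+2\sqrt{\delta'})\sqrt m$. Thus $\mathrm{CV}(\lambda)>1-c_1$ for all $\lambda\ge\Lambda$, and $\hat\lambda<\Lambda$.

The constraints from the columns $3e_i$ now force $|\bar y_i-\hat\mu_{{\rm CV},i}|\le\Lambda/3$ on every driving row. These rows make up a fixed fraction of all rows. The law of large numbers gives

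$$
\|\hat\mu_{\rm CV}\|^2\ge\sum_{i\text{ driving}}(|\bar y_i|-\Lambda/3)_+^2\ge cm .\qquad\square
$$

*Dantzig with Gaussian predictors.* A single stage of the construction shows that the bound in Theorem 1 has no counterpart for Dantzig.

**Proposition 2.** *For every $M$, there are a nonsingular correlation matrix $\Sigma$, a vector $\beta^*$ and $\tau>0$ such that, with $\sigma=1$, the Dantzig path satisfies $P(L_n[12\tau n,13\tau n]>M)\to1$.*

**Proof.** Take $G=N'=J=b=A=R=1$, $N=2$, $H=6$, $\lambda_0=12$ and $T=10^3$. Let $y$ equal $\pm10^4$ on the two driving rows, $11\sqrt2$ on the offset row, $3$ on row $0$, $1$ on row $2$, and zero elsewhere. Lemma 3 did not use the particular form of $Z$. For any continuous piecewise linear $Z$ with values in $[-1,1]$, Lemmas 3 and 4 apply on $12\le\lambda\le13$.

The target fit is then $(\lambda/12)Z(12/\lambda)$, and the residual norm is bounded independently of $Z$. Let $Z$ oscillate between $-1$ and $1$ as often as we wish on $[12/13,1]$. Between successive extremes, the vector $(1,r)$ turns through an angle bounded below by a universal constant.

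Write $y=X\beta^*$, and put $\Sigma=X^TX$ and $\tau=\zeta$. These angles are the distances $d$ along the population path, and finitely many of them can be made to sum to more than $M$. Since $\beta^*$ is strictly feasible and the objective is coercive, the solution set of (2) is upper semicontinuous in $(X^TX,X^Ty)$. The inequality therefore persists when $\Sigma$ is replaced by $(1-a)\Sigma+aI$ for small $a>0$. It also persists, with probability tending to one, when population moments are replaced by sample moments. $\square$

## 3. Concluding remarks

Jitter can decide whether a tuned estimator is consistent. The authors of [14] cautioned that their variance estimate might be too large. It can also be far too small: in Theorem 2(a), the data-driven Dantzig selector uses at most $\sqrt\delta$ times its intended threshold. In model (4), this danger disappears if the variance is estimated along the Lasso or L2Boosting path.

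Our designs are worst cases. They are highly collinear, and the constant $c$ in Theorem 2(b) is small. The underestimation also requires a very fine search of the path, since a union bound rules it out on any prespecified grid of polynomial size. We have not determined whether it can occur with Gaussian predictors, or whether L2Boosting satisfies an out-of-sample bound like that of Theorem 1.
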